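# Optimal Estimation of Sparse Covariance Matrices with Missing and Noisy Data When the Missingness Is Randomized

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of sparse covariance estimation with missing data allows the observation index to be random or deterministic, and treats the two cases alike. This paper shows that they can have polynomially different minimax rates. Suppose that each of $n$ noisy vectors reveals at most a fraction $\delta$ of its $p$ coordinates, and that the columns of the covariance matrix lie in a weak $l_q$ ball of radius $c$. First, a random design and a multilevel hard thresholding estimator are constructed. For $0<q<1$, under polynomial growth conditions, their squared spectral risk is of order at most
$$c^2\Big(\frac{\log p}{n\delta}\Big)^{1-q}+c^{\frac{2}{2-q}}\Big(\frac{\log p}{n\delta^2}\Big)^{\frac{2(1-q)}{2-q}}.$$
Next, a matching lower bound is proved for all designs independent of the data. Deterministic designs, and designs drawn independently for each vector, cannot beat the slower rate $c^2(\log p/(n\delta^2))^{1-q}$. Under the $l_1$ norm, randomization gives no gain. For $q=0$ the new rate is determined up to logarithmic factors.

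**Keywords**

Sparse Covariance Matrix, Missing Data, Sub-Gaussian Noise, Randomized Design, Minimax Rate

## 1. Introduction

High-dimensional data are often incomplete by plan. A long questionnaire is split into short forms [1], or an assay measures one panel of markers per specimen. The missingness is then independent of the data, and the statistician chooses its distribution.

For complete data, Bickel and Levina [2] estimated sparse covariance matrices by thresholding. Cai and Zhou [3] [4] showed that the spectral norm and the $l_1$ norm have the same minimax rate. For missing data, Cai and Zhang [5] obtained that rate with $n$ replaced by $n^*_{\min}$, the smallest number of joint observations of two coordinates. Wang and Ye [6] studied hard thresholding under the $l_1$ norm with both missingness and noise, again in terms of $n^*_{\min}$. Lounici [7], Abdalla [8], and Park, Wang and Lim [9] treated missingness drawn independently for each vector. Pavez and Ortega [10] optimized the sampling probabilities of the coordinates under the Frobenius norm.

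Assumption 1 of [6], like its counterpart in [5], permits a random or a deterministic observation index. The risk is then studied with the index held fixed, so the least favorable matrix may depend on it. This leaves a question: can a random observation index be better than every deterministic one?

The answer is no for the $l_1$ norm and yes for the spectral norm. Every design that observes a fraction $\delta$ of each vector has $n^*_{\min}\le n\delta^2$. The risk obtained here is smaller, by a power of $p$, than the thresholding rate at this best possible value of $n^*_{\min}$.

Several ingredients come from earlier work. Minimax arguments for randomization are classical in experimental design; see Wu [11]. Borgs, Brautbar, Chayes and Teng [12] estimated sums from many coarse queries and a few precise ones, which is the closest precedent we know for our design. The telescoping estimator follows multilevel Monte Carlo [13]. Spectral approximation by sampled entries is due to Achlioptas and McSherry [14], and we remove overloaded rows as Feige and Ofek [15] do. The main new tool is Lemma 3. It handles dependent entries that are sampled in blocks from an unknown sparse graph, and it loses no factor of $\log p$.

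Section 2 fixes the notation. Section 3 gives the model and proves the upper and lower bounds. Section 4 compares the rates in examples, and Section 5 lists what remains open.

## 2. Theoretical Basis

Write $\|A\|$ for the spectral norm and $\|A\|_1=\max_j\sum_i|a_{ij}|$. Recall that $\|A\|^2\le\|A\|_1\|A^T\|_1$. A graph is identified with its adjacency matrix, and $|A|\le G$ is meant entrywise. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\sup_{u\ge1}u^{-1/2}(\mathbb E|Y|^u)^{1/u}$.

Let $F_1,\dots,F_n\in\mathbb R^p$ be i.i.d. We observe sets $S_t\subset\{1,\dots,p\}$ and the coordinates of $F_t$ in $S_t$. Put $n^*_{ij}=\#\{t:i,j\in S_t\}$.

A *design* is a law of $(S_1,\dots,S_n)$ with all $|S_t|\le m$, drawn independently of the data. Let $\mathcal D$ be the class of all designs. Let $\mathcal D_{\rm ind}$ be the subclass in which $S_1,\dots,S_n$ are independent; it contains all deterministic designs. For a class $\mathcal D'$ of designs and a model $\mathcal P$, define
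$$\mathcal R_{sp}(\mathcal D')=\inf_{\text{design in }\mathcal D'}\ \inf_{\hat\Sigma}\ \sup_{\mathcal P}\ \mathbb E\|\hat\Sigma-\Sigma\|^2,$$
where the expectation includes the design. Define $\mathcal R_1$ likewise with $\|\cdot\|_1$. Throughout,
$$\delta=m/p,\qquad N=n\delta^2,\qquad L=\log p,\qquad r=\lceil L\rceil .$$
A uniform $m$-subset contains any given $u$ coordinates with probability at most $\delta^u$.

Three standard facts are needed for the lower bounds. For probability measures $P,P'$ and an event $O$, Fano's inequality gives
$$P(O)\log\frac1{P'(O)}\le \mathrm{KL}(P\|P')+\log2. \tag{1}$$
For a symmetric matrix $E$ with $\|E\|\le1/2$,
$$\mathrm{KL}\big(\mathcal N(0,I+E)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|E\|_F^2. \tag{2}$$
Finally, let $f_0,f_1,f_2$ be centered Gaussian densities with covariances $\Sigma_0$, $\Sigma_0+E_1$, $\Sigma_0+E_2$, where $\|\Sigma_0^{-1}\|\|E_i\|<1$. Then
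$$\int f_1f_2/f_0=\det\big(I-\Sigma_0^{-1}E_1\Sigma_0^{-1}E_2\big)^{-1/2}. \tag{3}$$

## 3. Covariance Matrix Estimation

We use the parameter space of [6]. For $0\le q<1$ and $c,\rho\ge1$, let
$$\mathcal G_q(\rho,c)=\Big\{\Sigma\succeq0:\ |\sigma_{[i]j}|^q\le c/i\ \text{ for all } i,j,\quad \max_i\sigma_{ii}\le\rho\Big\}.$$
Here $\sigma_{[i]j}$ is the entry of $i$th largest modulus in column $j$. For $q=0$, each column has at most $c$ nonzero entries. For every $j$ and $x>0$,
$$\#\{i:|\sigma_{ij}|\ge x\}\le cx^{-q},\qquad \sum_i\min(|\sigma_{ij}|,x)\le\frac{c\,x^{1-q}}{1-q}. \tag{4}$$
The second inequality follows by integrating the first.

### 3.1. Noisy Model

**Assumption 1.** $F=X+\varepsilon$, where $\Sigma=\operatorname{Cov}X\in\mathcal G_q(\rho,c)$. The noise is uncorrelated with $X$ and has known covariance $\Sigma^\varepsilon$. Each centered coordinate of $X$ and of $\varepsilon$ has sub-Gaussian norm at most $\tau$, where $\tau^2\ge\max(\rho,\max_i\sigma^\varepsilon_{ii})$.

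Let $\mathcal P$ consist of all such laws. The means are unknown. Unlike [6], we subtract the noise covariance, since without information on the noise $\Sigma$ is not identifiable.

The rates are governed by two scales:
$$\lambda_0=\sqrt{\frac LN},\qquad \lambda_*=\max\Big\{\sqrt{\frac{L}{n\delta}},\ \Big(\frac{L}{cN}\Big)^{\frac1{2-q}}\Big\}.$$

**Assumption 2.** For a fixed $\alpha\in(0,1/4)$,
$$2\le m\le p^{1-\alpha},\qquad N\ge L,\qquad n\le p^{1/\alpha},\qquad p^{\alpha}\le c\lambda_*^{-q}\le p^{1/2-\alpha}.$$

The last upper bound is used only in Section 3.3. Constants $C$ depend only on $q,\alpha,\rho,\tau$, and $p$ is taken larger than such a constant.

Put $k_0=c\lambda_0^{-q}$. Then $\lambda_*/\lambda_0=\max\{\delta^{1/2},k_0^{-1/(2-q)}\}$, so $k_0\le c\lambda_*^{-q}\le k_0^{2/(2-q)}$. Hence
$$\lambda_*\le p^{-\alpha/2}\lambda_0,\qquad p^{\alpha/2}\le k_0\le p^{1/2-\alpha}. \tag{5}$$

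### 3.2. Upper Bound for a Randomized Design

The idea is as follows. An entry of size $x$ needs about $L/x^2$ joint observations to survive thresholding. When $x<\lambda_0$, the budget allows this for only a fraction $f\approx Nx^2/L$ of the pairs. However, a random fraction $f$ of a matrix with $k$ such entries per row should determine it to spectral error $x\sqrt{k/f}$. This can be far below the error $kx$ of discarding those entries.

For $l\ge1$ let $N_l=4^lr$. From a batch of $2N_l$ vectors, form the unbiased estimator
$$\hat\Sigma_l=\frac1{2N_l}\sum_{u=1}^{N_l}(F_{2u}-F_{2u-1})(F_{2u}-F_{2u-1})^T-\Sigma^\varepsilon .$$
Let $T_l$ keep the entries of $\hat\Sigma_l$ of modulus at least $2\gamma2^{-l}$ and set the others to zero. Here $\gamma\ge\rho$ is a large constant. Entry $(i,j)$ of $T_l$ uses only coordinates $i$ and $j$.

For the analysis, define $\bar T_l$ in the same way after first clipping each entry of $\hat\Sigma_l$ to the interval $\sigma_{ij}\pm\gamma2^{-l}$. Put $T_0=\bar T_0=0$.

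**Lemma 1.** We have $\mathbb P(T_l\ne\bar T_l)\le2p^{2-\gamma/C}$, and
$$|\bar T_l(i,j)-\sigma_{ij}|\le3\min(|\sigma_{ij}|,\gamma2^{-l})\qquad(l\ge0), \tag{6}$$
$$|\bar T_l(i,j)-\bar T_{l-1}(i,j)|\le9\gamma2^{-l}\,\mathbf 1\{|\sigma_{ij}|\ge2^{-l}\}\qquad(l\ge1). \tag{7}$$

**Proof:** The entries of $\hat\Sigma_l-\Sigma$ are averages of $N_l$ independent centered sub-exponential variables. Bernstein's inequality and a union bound give the first claim. If $|\sigma_{ij}|<\gamma2^{-l}$, then $\bar T_l(i,j)=0$. In all cases its error is at most $3\gamma2^{-l}$. These two facts give (6) and (7). ∎

Each estimator below uses at most $2n$ matrices $T_l$. The fourth moment of its error is bounded by a power of $p$ that does not depend on $\gamma$. By Cauchy–Schwarz, for large $\gamma$ the event that some $T_l\ne\bar T_l$ contributes at most $1/n\le\lambda_*^2$ to the risk. We therefore replace $T_l$ by $\bar T_l$ in the proofs.

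The next lemma records the usual thresholding rate [5] [6] in this model.

**Lemma 2.** A deterministic design on at most $n/2$ vectors gives an estimator $\hat\Sigma^{th}$ with
$$\mathbb E\|\hat\Sigma^{th}-\Sigma\|_1^2\le Cc^2\lambda_0^{2-2q},\qquad \mathbb E\max_i|\hat\sigma^{th}_{ii}-\sigma_{ii}|^2\le C\lambda_0^2 .$$

**Proof:** Take the largest $l\ge1$ with $N_l\le N/32$. If there is none, take $l=0$ and the estimator zero. In both cases $2^{-l}\le C\lambda_0$.

For $l\ge1$, split the coordinates into at most $4/\delta$ groups of size at most $m/2$. Observe each of the at most $8/\delta^2$ unions of two groups on its own batch of $2N_l$ vectors. Compute each entry of $T_l$, symmetrically, from a batch that observes it. Then apply (4) and (6). ∎

We next define a *trimmed average*. Let $U_1,\dots,U_J$ be independent uniform $m$-subsets, called *forms*. Let $g_1,\dots,g_J$ be symmetric matrices, with $g_s$ observed only on $U_s\times U_s$. Given $k$, put
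$$\mu=J\min(\delta,k\delta^2),\qquad H=10\mu,\qquad \Delta=2k\delta+1+\log H,\qquad \pi=\frac{m(m-1)}{p(p-1)}\ge\frac{\delta^2}2 .$$
If $\mu<1$, set $\hat A=0$. Otherwise proceed as follows.

1) Set $g_s$ to zero outside $U_s\times U_s$. Then set to zero all rows and columns with more than $\Delta$ nonzero entries. Call the result $M_s$.

2) Let $h_i$ count the $s$ for which row $i$ of $M_s$ is nonzero. Let $\Pi$ project onto the coordinates with $h_i\le H$.

3) Set $\hat A=(J\pi)^{-1}\,\Pi\big(\sum_sM_s\big)\Pi$.

**Lemma 3.** Let $G$ be a loopless graph of maximum degree at most $k$. Suppose $k\ge p^{\alpha/2}$, $\delta\le p^{-\alpha}$ and $J\le p^{1/\alpha}$. Let $g_1,\dots,g_J$ be i.i.d., independent of the forms, with $|g_s|\le G$. Then
$$\mathbb E\|\hat A-\mathbb Eg_1\|^2\le Ck^2\,\frac{\log^3(e^3+\mu)}{\mu}.$$

**Proof:** The case $\mu<1$ follows from $\|\mathbb Eg_1\|\le k$. Assume $\mu\ge1$, and note that
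$$Jk\delta^2=\mu\max(1,k\delta)\le H\Delta. \tag{8}$$

*Step 1: a signed sum.* Let $\zeta_s$ be independent random signs, and put
$$Q=\sum_s\zeta_sM_s,\quad D=\operatorname{diag}(h_i),\quad K=(D+HI)^{-1/2}Q(D+HI)^{-1/2},\quad \kappa=\frac8\alpha\log H .$$
We use the trace method [16] to show that
$$\mathbb E\operatorname{tr}K^{2r}\le p\,(C\Delta^2\kappa/H)^r. \tag{9}$$
After averaging over the signs, the trace is at most the sum of the weights
$$\prod_{t=1}^{2r}\frac{|M_{s_t}(v_{t-1},v_t)|}{h_{v_{t-1}}+H}$$
over walks $(v_0,s_1,v_1,\dots,s_{2r},v_{2r}=v_0)$ in which $v_t\ne v_{t-1}$ and no form occurs exactly once. Such a walk uses at most $r$ forms.

The walk traces a connected bipartite graph $\Gamma$ on its coordinates and form indices, with edges $\{v_{t-1},s_t\}$ and $\{s_t,v_t\}$. Define the *excess* $x$ as the number of edges, minus the number of nodes, plus one. It counts the times the walk crosses a new edge into a node already visited.

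*(a) Walks with $x\le\kappa$.* Here we fix all the $M_s$. Repeatedly delete leaves of $\Gamma$ other than $v_0$, and call the remainder the *core*. The core has excess $x$, and its nodes other than $v_0$ have degree at least two. So its degrees are at most $2x+1$. Each deleted node has a *parent*, its neighbor in the direction of the core.

Classify step $t$ by its first edge $\{v_{t-1},s_t\}$:

- Type 1: $v_{t-1}$ is the parent of $s_t$, or the edge is in the core and $s_t$ is new.
- Type 2: $s_t$ is the parent of $v_{t-1}$.
- Type 3: the edge is in the core and has been crossed before.
- Type 4: the edge is in the core and is new, but $s_t$ is old.

At most half the uses of each form have type 1. For a core form, only its first use can have type 1. For any other form, each step from its parent is followed later by a separate step back to that parent, of type 2. Thus at least $r$ steps have type 2, 3 or 4. The number $b$ of type 4 steps is at most $x$.

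Record the type of each step and which of its two edges lie in the core. There are at most $16^{2r}$ records. Fix a record and the walk before step $t$, and sum the $t$th factor over $(s_t,v_t)$. Every row of every $M_s$ has absolute sum at most $\Delta$, so the sum is at most:

- $\Delta$ for type 1, since only $h_{v_{t-1}}$ forms contribute;
- $\Delta/H$ for type 2, since $s_t$ is the form through which $v_{t-1}$ was first reached;
- $(2\kappa+1)\Delta/H$ for type 3, since the record identifies the core edges already crossed;
- $r\Delta/H$ for type 4.

Also $r^b\le e^rb!\le e^r\kappa^b$. If $2\kappa+1\le H$, these walks therefore contribute at most
$$p\,16^{2r}e^r\Delta^{2r}\big((2\kappa+1)/H\big)^r .$$
If $2\kappa+1>H$, the same bound follows by using $\Delta$ at every step.

*(b) Walks with $x>\kappa$.* Here we fix the $g_s$ and average over the forms. A nonzero weight requires $v\in U_s$ for every edge $\{v,s\}$ of $\Gamma$. This has probability at most $\delta^{\#\text{edges}}$. It also forces $h_v\ge\deg_\Gamma v$, and the following two conditions at each step, which do not involve the forms' random values:

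- $g_{s_t}(v_{t-1},v_t)\ne0$;
- at most $\Delta$ neighbors $v$ of $s_t$ in $\Gamma$ have $g_{s_t}(v_{t-1},v)\ne0$.

Restrict the sum to walks satisfying these conditions. Put $\eta=2r\max(\delta,1/k)\le p^{-\alpha/4}$, and multiply each weight by $\eta^{-x}$. A new edge then costs $\delta$ if it leads to a new node and $\delta/\eta$ otherwise.

Suppose $v_{t-1}$ has $d$ edges before step $t$. The total cost of the choices $(s_t,v_t)$ with $s_t$ new is at most
$$J\delta\,(k\delta+2r\delta/\eta)\le2Jk\delta^2\le2H\Delta .$$
For $s_t$ old it is at most
$$(d+r\delta/\eta)(k\delta+2r\delta/\eta+\Delta)\le2(d+1)\Delta .$$
The denominator of the step is at least $d+H$, so each step contributes at most $4\Delta$. These walks have total expected weight at most $p(4\Delta)^{2r}\eta^\kappa\le p(4\Delta)^{2r}H^{-r}$. This proves (9).

*Step 2: centering.* Take $\theta=C'\Delta\sqrt{\kappa/H}$ with $C'$ large. By (9) and Markov's inequality, $\mathbb P(\|K\|>\theta)\le J^{-2}$.

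Let $\phi(A)=\max(\lambda_{\max}(A),0)$. If $\|K\|\le\theta$, then $\phi(Q-\theta D)\le\theta H$. In all cases $\phi(Q-\theta D)\le J\Delta$. Hence $\mathbb E\phi(Q-\theta D)^2\le2\theta^2H^2$.

Let $\Xi=\sum_s(M_s-\mathbb EM_s)$, and let primes denote an independent copy. We symmetrize with an offset, as in [17]. Exchanging $M_s$ and $M'_s$ leaves $D+D'$ unchanged. Since $\phi$ is convex and subadditive,
$$\mathbb E\phi(\pm\Xi-\theta D-\theta\,\mathbb ED)^2\le\mathbb E\phi\Big(\sum_s\zeta_s(M_s-M_s')-\theta(D+D')\Big)^2\le8\theta^2H^2 .$$
Moreover $\mathbb Eh_i\le\mu$, so $\Pi(D+\mathbb ED)\Pi\preceq2HI$. Therefore $\mathbb E\|\Pi\Xi\Pi\|^2\le C\Delta^2\kappa H$. By (8),
$$\mathbb E\|(J\pi)^{-1}\Pi\Xi\Pi\|^2\le Ck^2\log^3H/\mu. \tag{10}$$

*Step 3: the effect of trimming.* Let $A'=\pi^{-1}\mathbb EM_1$, so that $|A'|\le G$. Given $g_1$ and $i,j\in U_1$, let $Y$ count the $G$-neighbors of $i$ in $U_1\setminus\{j\}$. Then $\mathbb Ee^Y\le(1+(e-1)\delta)^k\le e^{2k\delta}$. Row $i$ is thus removed with conditional probability at most $e^{2k\delta+1-\Delta}=1/H$. It follows that
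$$\|A'-\mathbb Eg_1\|\le2k/H. \tag{11}$$

Next, let $Y_j$ count the $G$-neighbors $i$ of $j$ with $h_i>H$. Then
$$\|A'-\Pi A'\Pi\|^2\le4\|(I-\Pi)G\|^2\le4k\max_jY_j. \tag{12}$$
Fix $u\le r$ rows, and let $Z$ count those that are nonzero in $M_1$. Expanding $e^Z$ as a product, and using $2u\delta\le1$ and $u\le k$, gives
$$\mathbb Ee^Z\le1+(e-1)\frac{u\mu}J+\sum_{v\ge2}\binom uv\big((e-1)\delta\big)^v\le1+\frac{5u\mu}J .$$
So all $u$ rows have $h_i>H$ with probability at most $e^{5u\mu-uH}=e^{-uH/2}$.

Taking $u=r$ bounds the $r$th factorial moment of $Y_j$, and hence $\mathbb E(Y_j-r)_+^r$, by $(ke^{-H/2})^r$. Using also $u=1$, we get
$$\mathbb E\max_jY_j\le\min\{r+eke^{-H/2},\ pe^{-H/2}\}\le Ck/H .$$
For the last inequality, use the first bound and $k\ge L^2$ when $H\le4L$, and the second bound otherwise. Together with (10)–(12), this proves the lemma. ∎

We now define the design. Let $R$ be the least positive integer with $2^{-R}\le\lambda_*$, and put $\beta=q\alpha^2$. For $1\le l\le R$ set
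$$w_l=\frac{2^{\beta l/2}}{\sum_{u=1}^R2^{\beta u/2}},\qquad J_l=\Big\lceil\frac{w_ln}{8N_l}\Big\rceil,\qquad k_l=c\,2^{qR-\beta(R-l)} .$$
At level $l$, draw $J_l$ independent forms and observe each on its own batch of $2N_l$ vectors. Since $N_R\le8n\delta$, this uses at most $n/4+22n\delta\le n/2$ vectors. Apply Lemma 2 to the remaining vectors.

For each batch at level $l$, compute $T_l$ from the whole batch and $T_{l-1}$ from its first quarter. Let $\hat A_l$ be the trimmed average, with $k=k_l$, of the off-diagonal parts of these differences $T_l-T_{l-1}$. The *multilevel hard thresholding estimator* is
$$\hat\Sigma^{ml}=\operatorname{diag}(\hat\Sigma^{th})+\sum_{l=1}^R\hat A_l .$$
It is computable in polynomial time.

**Theorem 1.** Under Assumptions 1 and 2,
$$\sup_{\mathcal P}\mathbb E\|\hat\Sigma^{ml}-\Sigma\|^2\le\begin{cases}Cc^2\lambda_*^{2-2q},&0<q<1,\\ Cc^2\lambda_*^2\log^6p,&q=0.\end{cases}$$

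**Proof:** Let $A_l$ be the off-diagonal part of $\mathbb E(\bar T_l-\bar T_{l-1})$. The sum $\sum_lA_l$ telescopes to the off-diagonal part of $\mathbb E\bar T_R$. By (4) and (6), it is within $Cc\lambda_*^{1-q}$ of the off-diagonal part of $\Sigma$.

The diagonal contributes at most $C\lambda_0^2$ to the risk. This is acceptable because
$$c^2\lambda_*^{2-2q}=(c\lambda_*^{-q})(c\lambda_*^{2-q})\ge L/N .$$

It remains to bound $\hat A_l-A_l$. Put $j=R-l$. By (4) and (7), the off-diagonal part of $(\bar T_l-\bar T_{l-1})/(9\gamma2^{-l})$ is dominated by a fixed graph of degree at most $c2^{ql}\le k_l$. Also $2^R\le\sqrt n\le p^{1/(2\alpha)}$, so $k_l\ge p^{\alpha/2}$. Trimming commutes with scaling, and Lemma 3 applies.

We have $J_l\ge w_l4^jn\lambda_*^2/(64L)$ and $k_l\ge c\lambda_*^{-q}2^{-\beta j}$. The definition of $\lambda_*$ gives $n\delta\lambda_*^2\ge L$ and $cN\lambda_*^{2-q}\ge L$. Hence
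$$J_l\min(\delta,k_l\delta^2)\ge w_l2^{(2-\beta)j}/64 .$$
The bound in Lemma 3 decreases in $\mu$, and $2^{-l}k_l\le c\lambda_*^{1-q}2^{(1-\beta)j}$. Thus
$$\big(\mathbb E\|\hat A_l-A_l\|^2\big)^{1/2}\le Cc\lambda_*^{1-q}\,(1+j)^{3/2}\,w_l^{-1/2}\,2^{-\beta j/2}.$$
If $q>0$, then $w_l\ge2^{-\beta j/2}/C$, and the sum over $l$ is at most $Cc\lambda_*^{1-q}$. If $q=0$, then $w_l=1/R$, and the sum is at most $Cc\lambda_*R^3$, with $R\le CL$. Minkowski's inequality completes the proof. ∎

### 3.3. Lower Bounds for All Designs

Take $X$ Gaussian and $\varepsilon$ independent Gaussian. Such noise can be simulated, so it suffices to prove the bounds for noiseless observations.

Let $\lambda\in\{\lambda_0,\lambda_*\}$, and put
$$k=c\lambda^{-q},\qquad a=\gamma_1\min(\lambda,1/k),\qquad \gamma_1=\sqrt{\alpha/48}.$$
By Assumption 2 and (5), $p^{\alpha/2}\le k\le p^{1/2-\alpha}$. Call a graph $G$ *admissible* if its degrees are at most $k/2$. Then $\|aG\|_1\le1/2$ and $I+aG\in\mathcal G_q(\rho,c)$. Note that $ak=\gamma_1\min(1,c\lambda^{1-q})$.

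The first lemma adapts the row mixture of Cai and Zhou [3]. Fix disjoint sets $V_1,V_2$ of $p'=\lfloor p/2\rfloor$ coordinates each.

**Lemma 4.** Let $\mathcal E\subset V_1\times V_2$ be a nonrandom set with $|\mathcal E|\ge p'^2/2$, and write $\mathcal E_i=\{j:(i,j)\in\mathcal E\}$. Suppose that the design satisfies, for every $i\in V_1$,
$$\mathbb P\big(n^*_{ij}\le12L/\lambda^2\text{ for all }j\in\mathcal E_i\big)\ge1/2. \tag{13}$$
Then every estimator has maximum squared spectral risk at least $(ak)^2/C$.

**Proof:** Independently for each $i\in V_1$, draw a fair bit $\xi_i$ and a set $B_i$ that includes each element of $\mathcal E_i$ independently with probability $\nu=k/(4p)$. Let $G$ join $i$ to $B_i$ when $\xi_i=1$, and put $\Sigma=I+aG$. Write $G_{-i}$ for $G$ without the edges at $i$.

At least $p'/3$ rows have $|\mathcal E_i|\ge p'/4$. For such a row, let $O_i$ be the event that $G_{-i}$ has degrees at most $k/2-1$. Let $O_i'$ be the event $k/100\le|B_i|\le k/2$. These events are independent of each other and of $\xi_i$. Each has probability $1-o(1)$ by Chernoff's inequality, and together they make $G$ admissible.

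Put $y_i=\sum_{j\in V_2}\sigma_{ij}=a\xi_i|B_i|$, and define $\hat y_i$ likewise from the estimator. Applying $\hat\Sigma-\Sigma$ to $\mathbf 1_{V_2}$ shows that the maximum risk is at least
$$\frac1{p'}\sum_i\mathbb E\big[\mathbf 1_{O_i\cap O_i'}(\hat y_i-y_i)^2\big], \tag{14}$$
where the sum is over the rows just described.

Condition on $O_i'$, on a graph $G_{-i}$ in $O_i$, and on a pattern in the event (13). We compare the laws of the data under $\xi_i=0$ and $\xi_i=1$. Only vectors with $i\in S_t$ matter.

Let $\Omega_t$ be the inverse of the submatrix of $I+aG_{-i}$ on $S_t\setminus\{i\}$, padded with zeros. With $B,B'$ independent copies of $B_i$ given $O_i'$, identity (3) yields
$$1+\chi^2=\mathbb E\prod_{t:\,i\in S_t}\big(1-a^2\mathbf 1_B^T\Omega_t\mathbf 1_{B'}\big)^{-1}.$$
The Neumann series gives $|\Omega_t|\le W=\sum_{h\ge0}(aG_{-i})^h$, and $\|W\|_1\le2$. Put $u=W\mathbf 1_{B'}$, so that $0\le u_j\le2$ and $\sum_ju_j\le k$. Each quadratic term in the product has modulus at most $a^2k\le1/2$. Hence the product is at most
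$$\exp\Big(2a^2\sum_{j\in B}n^*_{ij}u_j\Big)\le\prod_{j\in B}p^{\alpha u_j/2}.$$
Removing the conditioning on $B$ costs a factor $1+o(1)$. By convexity, $p^{\alpha u_j/2}-1\le p^\alpha u_j/2$. Therefore
$$1+\chi^2\le(1+o(1))\exp(\nu kp^\alpha)=1+o(1).$$
The two laws thus have total variation distance at most $1/2$. Under one $y_i=0$, and under the other $y_i\ge ak/100$. Each summand in (14) is therefore at least $(ak)^2/C$. ∎

**Lemma 5.** The following hold for every design in $\mathcal D$ and every estimator.

(i) If $Nk\lambda^2\le L$, the maximum squared spectral risk is at least $(ak)^2/C$.

(ii) If $N\lambda^2\le L$, the maximum squared $l_1$ risk is at least $(ak)^2/C$.

**Proof:** Let $k'=\lfloor k/2\rfloor$. Take $\Sigma=I+aG$, where $G$ is a uniformly placed clique on $k'$ vertices in case (i), and a uniformly placed star on $k'$ vertices in case (ii). Let $P$ be the joint law of $G$, the pattern and the observations. Let $P'$ be the corresponding law when the vectors are drawn from $\mathcal N(0,I)$.

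Each edge of $G$ lies in $S_t$ with probability at most $\delta^2$. By (2), in both cases,
$$\mathrm{KL}(P\|P')\le Na^2\cdot\#\{\text{edges of }G\}\le\gamma_1^2k'L .$$
Suppose two placements share at most $k'/2$ vertices. Their covariance matrices are then at distance at least $a(k'/2-1)\ge ak'/4$ in the relevant norm. For cliques, restrict to the vertices belonging only to the first. For stars, take the column of the first center.

Let $O$ be the event that the estimation error is below $ak'/8$. Under $P'$ the estimator is independent of $G$, so
$$P'(O)\le2^{k'}(k'/p)^{k'/2}\le p^{-k'/5}.$$
Now (1) gives $P(O)\le1/2$. ∎

**Theorem 2.** Under Assumptions 1 and 2,
$$\mathcal R_{sp}(\mathcal D)\ge C^{-1}\min\{1,c^2\lambda_*^{2-2q}\},$$
$$\min\{\mathcal R_{sp}(\mathcal D_{\rm ind}),\ \mathcal R_1(\mathcal D)\}\ge C^{-1}\min\{1,c^2\lambda_0^{2-2q}\}.$$

**Proof:** First take $\lambda=\lambda_*$. If $\lambda_*^{2-q}=L/(cN)$, apply Lemma 5(i). Otherwise $L/\lambda_*^2=n\delta$. Since $\sum_i n^*_{ii}\le nm$, at least half the $i\in V_1$ have $\mathbb En^*_{ii}\le6n\delta$. Let $\mathcal E$ consist of all pairs in these rows. Markov's inequality and $n^*_{ij}\le n^*_{ii}$ give (13), so Lemma 4 applies.

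Now take $\lambda=\lambda_0$, so that $L/\lambda^2=N$. Lemma 5(ii) bounds $\mathcal R_1(\mathcal D)$.

For a design in $\mathcal D_{\rm ind}$, let $\mathcal E$ consist of the pairs in $V_1\times V_2$ with $\mathbb En^*_{ij}\le5N$. It contains at least half the pairs, because $\sum_{V_1\times V_2}n^*_{ij}\le nm^2/4$. Each $n^*_{ij}$ is now a sum of independent indicators, so on $\mathcal E$
$$\mathbb P(n^*_{ij}>12N)\le e^{5(e-1)N-12N}\le p^{-3}.$$
A union bound gives (13), and Lemma 4 applies again. ∎

Combining Lemma 2 with Theorems 1 and 2 answers the question of Section 1.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. If $0<q<1$ and $c\lambda_*^{1-q}\le1$, then
$$\mathcal R_{sp}(\mathcal D)\asymp c^2\Big(\frac{\log p}{n\delta}\Big)^{1-q}+c^{\frac2{2-q}}\Big(\frac{\log p}{n\delta^2}\Big)^{\frac{2(1-q)}{2-q}}. \tag{15}$$
For $q=0$ this holds up to a factor $\log^6p$. If $0\le q<1$ and $c\lambda_0^{1-q}\le1$, then
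$$\mathcal R_{sp}(\mathcal D_{\rm ind})\asymp\mathcal R_1(\mathcal D_{\rm ind})\asymp\mathcal R_1(\mathcal D)\asymp c^2\Big(\frac{\log p}{n\delta^2}\Big)^{1-q}. \tag{16}$$

By (5), the ratio of the rate in (15) to the rate in (16) is at most $2p^{-\alpha(1-q)}$. This is consistent with the conditional lower bound of [5]. Every realization of the forms is bad for some covariance matrix, but for each fixed matrix most realizations are good.

## 4. Numerical Comparison

Table 1 evaluates (15) and (16), omitting logarithmic factors. The entries come from the theorems and are not simulated. In every row $n\delta^2=p^{0.6}$.

**Table 1.** Minimax squared spectral risk.

| $q$ | $c$ | $n$ | $\delta$ | Deterministic or independent designs | All designs |
|---|---|---|---|---|---|
| $0$ | $p^{0.25}$ | $p$ | $p^{-0.2}$ | $p^{-0.1}$ | $p^{-0.3}$ |
| $0$ | $p^{0.2}$ | $p^{1.4}$ | $p^{-0.4}$ | $p^{-0.2}$ | $p^{-0.4}$ |
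| $1/2$ | $1$ | $p^{0.8}$ | $p^{-0.1}$ | $p^{-0.3}$ | $p^{-0.35}$ |
| $1/2$ | $1$ | $p^{1.4}$ | $p^{-0.4}$ | $p^{-0.3}$ | $p^{-0.4}$ |

In rows 1 and 3, the first term of (15) dominates. It is the rate of [3] for $n\delta$ complete vectors, which contain the same number of observed values as the incomplete sample.

In rows 2 and 4, the second term dominates. For $q=0$, the dependence on sparsity falls from $c^2$ to $c$. For $q=1/2$, the dependence on $N=n\delta^2$ improves from $N^{-1/2}$ to $N^{-2/3}$.

Randomization can also decide whether consistent estimation is possible. For $q=0$, independent designs need $n\gg c^2\delta^{-2}\log p$. The multilevel design needs only $n\gg c^2\delta^{-1}+c\,\delta^{-2}$, up to logarithmic factors.

## 5. Summary and Outlook

A design that reuses random forms at several scales is polynomially better in spectral norm than every deterministic design with the same budget. For $0<q<1$, its rate is optimal up to constants among all designs independent of the data. The $l_1$ rate does not improve, so the two norms, which share a rate for complete data, separate here.

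Three questions remain.

1) For $q=0$, the bounds on $\mathcal R_{sp}(\mathcal D)$ differ by a factor $\log^6p$.

2) The sharp rate is proved for effective sparsity between $p^\alpha$ and $p^{1/2-\alpha}$, and the procedure uses $c$, $q$ and $\alpha$. Other ranges and adaptation are not treated.

3) Designs in which $S_t$ depends on earlier observations are outside the model, and may improve either rate.

## References

[1] Raghunathan, T.E. and Grizzle, J.E. (1995) A Split Questionnaire Survey Design. *Journal of the American Statistical Association*, **90**, 54-63.

[2] Bickel, P.J. and Levina, E. (2008) Covariance Regularization by Thresholding. *The Annals of Statistics*, **36**, 2577-2604.

[3] Cai, T.T. and Zhou, H.H. (2012) Optimal Rates of Convergence for Sparse Covariance Matrix Estimation. *The Annals of Statistics*, **40**, 2389-2420.

[4] Cai, T.T. and Zhou, H.H. (2012) Minimax Estimation of Large Covariance Matrices under $l_1$-Norm. *Statistica Sinica*, **22**, 1319-1349.

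[5] Cai, T.T. and Zhang, A. (2016) Minimax Rate-Optimal Estimation of High-Dimensional Covariance Matrices with Incomplete Data. *Journal of Multivariate Analysis*, **150**, 55-74.

[6] Wang, M.Y. and Ye, W.Z. (2024) Optimal Estimation of High-Dimensional Covariance Matrices with Missing and Noisy Data. *Advances in Pure Mathematics*, **14**, 214-227.

[7] Lounici, K. (2014) High-Dimensional Covariance Matrix Estimation with Missing Observations. *Bernoulli*, **20**, 1029-1058.

[8] Abdalla, P. (2023) Covariance Estimation under Missing Observations and $L_4$-$L_2$ Moment Equivalence. arXiv:2305.12981.

[9] Park, S., Wang, X. and Lim, J. (2020) Estimating High-Dimensional Covariance and Precision Matrices under General Missing Dependence. arXiv:2006.04632.

[10] Pavez, E. and Ortega, A. (2018) Active Covariance Estimation by Random Sub-Sampling of Variables. arXiv:1804.01620.

[11] Wu, C.F. (1981) On the Robustness and Efficiency of Some Randomized Designs. *The Annals of Statistics*, **9**, 1168-1177.

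[12] Borgs, C., Brautbar, M., Chayes, J. and Teng, S.-H. (2012) Multi-Scale Matrix Sampling and Sublinear-Time PageRank Computation. arXiv:1202.2771.

[13] Giles, M.B. (2008) Multilevel Monte Carlo Path Simulation. *Operations Research*, **56**, 607-617.

[14] Achlioptas, D. and McSherry, F. (2007) Fast Computation of Low-Rank Matrix Approximations. *Journal of the ACM*, **54**, Article 9.

[15] Feige, U. and Ofek, E. (2005) Spectral Techniques Applied to Sparse Random Graphs. *Random Structures & Algorithms*, **27**, 251-275.

[16] Füredi, Z. and Komlós, J. (1981) The Eigenvalues of Random Symmetric Matrices. *Combinatorica*, **1**, 233-241.

[17] Liang, T., Rakhlin, A. and Sridharan, K. (2015) Learning with Square Loss: Localization through Offset Rademacher Complexity. *Proceedings of the 28th Conference on Learning Theory*, 1260-1285.
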